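# How Small Must Storage Be to Take Prices? A Real-time Market Where the Forecast Error Sets the Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truthful-bidding guarantees for energy storage resources (ESRs) in the real-time market assume that an ESR is a price taker. This paper asks whether small size justifies that assumption under rolling-window dispatch. An explicit single-bus market is analyzed, with daily periodic nominal demand and any look-ahead window between four intervals and one day. Forecast errors are independent, have a smooth density, and are bounded by $\sigma$. An ESR of size $\varepsilon$ can change the current day's prices by only $O(\varepsilon)$. It is shown that, for small $\varepsilon$ and $\sigma$, an ESR that observes the market state can change long-run average prices by an amount of exact order $\min\{1,\varepsilon/\sigma\}$. If $\varepsilon\ge 500\sigma$, it can raise its profit by 50% without ever being marginal, even under temporal locational marginal pricing (TLMP). These results persist for all nearby market data, except that the lower bound on price impact for $\varepsilon<500\sigma$ is proved only for lossless storage.

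## I. Introduction

Operators meet steep ramps in net demand by dispatching storage together with ramp-limited generators over a rolling look-ahead window. Chen, Tong, and Guo [1] studied how to price this dispatch. They showed that uniform prices generally leave lost opportunity costs (LOC), and that compensating those costs rewards untruthful bids. They also showed that TLMP has no LOC and makes truthful bidding optimal for a *price-taking* ESR.

The usual justification for price taking is size. A small injection moves the clearing price very little, unless demand sits at a jump in the supply curve. This argument concerns a single clearing. In a rolling-window market, each clearing passes generator outputs and states of charge (SOC) to the next, so a bid also affects later prices.

We therefore ask how small an ESR must be before it can ignore its effect on long-run prices. In the market constructed here, it must be small relative to the forecast error. Being small relative to demand is not enough.

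### A. Related Work

Truthful bidding by price takers is studied in [1]–[4]. In [3], price taking is defended on the ground that an ESR without market power cannot foresee when it will be marginal. The profitable strategy found here is never marginal. Strategic storage in a one-shot dispatch is analyzed in [5], where, under regularity assumptions, prices are continuous and piecewise affine in the storage schedule. The price impact of a small ESR is then at most proportional to its size.

Roberts and Postlewaite [6] showed that gains from manipulation vanish in large exchange economies under a continuity condition. Closest in spirit to this paper are [7], [8], where small players can matter in dynamic games but become negligible under enough noise. Their influence there comes from the strategic responses of other players. Here all other bids are fixed, and the influence comes from the clearing rule.

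Stability of repeated electricity market clearing is studied in [9], [10], and chaotic solutions of dynamic linear programs appear in [11]. Steering a chaotic system with small inputs is an idea of Ott, Grebogi, and Yorke [12] and Shinbrot et al. [13], which we use for Theorem 2. The estimates for Theorem 1 use the transfer-operator methods of [14]–[16].

### B. Summary of Contributions

First, for an explicit market within the model of [1], we determine the long-run price impact of a small, fully informed ESR up to constant factors. For small size $\varepsilon$ and small independent errors of amplitude $\sigma$, it is $\min\{1,\varepsilon/\sigma\}$. The upper bound covers all nonanticipative convex bids.

Second, we locate the scale at which price taking fails in this market. Under locational marginal pricing (LMP) without uplifts, the relative gain from strategic bidding is $O(\varepsilon/\sigma)$. For $\varepsilon\ge500\sigma$, it is at least 50% under LMP, LMP with LOC uplifts, and TLMP. This failure holds on an open set of market data that includes slightly lossy storage.

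## II. Rolling-window dispatch and pricing models

### A. Dispatch and settlements

We use the single-bus model of [1]. At time $t$, the operator minimizes bid-in generation and discharging costs, less bid-in charging benefits, over $\{t,\dots,t+W-1\}$. The constraints are power, ramping, and SOC limits, together with

$$
\begin{aligned}
\lambda_{t'}:&\quad \sum_m g^{\rm G}_{mt'}+\sum_i (g^{\rm D}_{it'}-g^{\rm C}_{it'})=\hat d_{t'},\\
\phi_{it'}:&\quad E_{it'}=E_{i(t'-1)}+\xi^{\rm C}g^{\rm C}_{it'}-g^{\rm D}_{it'}/\xi^{\rm D}.
\end{aligned}
$$

The window starts from the realized state and has no terminal constraint. The current demand is known, $\hat d_t=d_t$, and only interval $t$ is implemented.

The rolling-window LMP (R-LMP) is $\lambda_t$. The rolling-window TLMP (R-TLMP) of ESR $i$ is $\lambda_t-\phi_{it}/\xi^{\rm D}$ for discharging and $\lambda_t-\xi^{\rm C}\phi_{it}$ for charging. The LOC over a settlement period is the best bid-in profit from self-scheduling at the realized prices, less the bid-in profit from the dispatch.

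### B. The reference market

A day has $T\ge9$ unit intervals, called *positions* $\tau=1,\dots,T$, and $4\le W\le T$. Storage is lossless until Theorem 3.

| Resource | Marginal cost or benefit | Limits |
|---|---|---|
| G1 | 30 | capacity 300, ramp $\pm30$ |
| G2 | $28+0.4g$ | capacity 50, no ramp limit |
| ESR 1 | discharge 40, charge 12 | discharge 60, charge 40, SOC $[0,160]$ |
| ESR 2 | discharge 39.9, charge 10.1 | discharge $\varepsilon$, charge $2\varepsilon$, SOC $[0,8\varepsilon]$ |

The nominal daily demand is

$$\bar d=(100,\,210,\,240,\,225,\,205,\,185,\,165,\,145,\,125,\dots,125).$$

The demand in position $\tau$ of day $n$ is $\bar d_\tau+\sigma\nu_{n\tau}$, and its forecast is $\bar d_\tau$. The errors $\nu_{n\tau}$ are i.i.d. with a density $k$ supported in $[-1,1]$. We assume that $k(0)>0$ and that $\sqrt k$ is Lipschitz on $\mathbb R$. An example is $k(v)=\cos^2(\pi v/2)$ on $[-1,1]$.

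The *headroom* $x_n$ is the unused energy capacity of ESR 1 at the start of day $n$. Initially, G1 produces 120, ESR 2 is half full, and $x_1$ is uniform on $[20,60]$ and independent of the errors.

### C. Strategies and price impact

All resources except ESR 2 bid truthfully. A *strategy* of ESR 2 submits convex bid curves for each window. It may use the market data, all states and demands observed so far, and randomization, but not future errors. ESR 2 reports its limits correctly and follows the dispatch.

Let $\lambda_{n\tau}$ be the R-LMP under a strategy, and $\lambda^*_{n\tau}$ the R-LMP under truthful bidding. The *long-run price impact* of ESR 2 is

$$
I(\varepsilon,\sigma)=\sup_{\text{strategies}}\ \max_\tau\ \limsup_{N\to\infty}\Big|\frac1N\sum_{n=1}^N\mathbb E[\lambda_{n\tau}-\lambda^*_{n\tau}]\Big|.
$$

## III. Dispatch and prices within a day

Fix a day with headroom $x$. Let $a_\tau$ be the demand less the net output of ESR 2. Let $\hat a_4$ be the value of $a_4$ planned in the window starting at position 1. Define

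$$q=\min\{x,40\},\qquad s=(a_4-a_1-95-x)^+,\qquad \hat s=(\hat a_4-a_1-95-x)^+.$$

**Proposition 1 (Dispatch and R-LMP).** *Let $2\varepsilon+\sigma\le1/2$. Under every strategy, $x_n\in[16,72]$ for all $n$, and each day clears as follows.*

| $\tau$ | G1 | G2 | ESR 1 net output | R-LMP |
|---|---|---|---|---|
| 1 | $a_1+q$ | 0 | $-q$ | $10-0.4\hat s$ |
| 2 | $a_1+q+30$ | 30 | $a_2-a_1-q-60$ | 40 |
| 3 | $a_1+q+60$ | 30 | $a_3-a_1-q-90$ | 40 |
| 4 | $a_4-5-s$ | $5+s$ | 0 | $30+0.4s$ |
| $\ge5$ | $a_\tau-5$ | 5 | 0 | 30 |

All proofs are in the appendix. Given the headroom and the demand, Proposition 1 shows that ESR 2 cannot change any price of the day by more than $2.4\varepsilon$.

Our lower bounds need only one kind of deviation. A *shift bid* of size $u\in[0,\varepsilon]$ is chosen at the start of a day. It offers the last $u$ units of discharge in position 2 at price 50, and the first $u$ units in position 5 at price 20. All other bids, including advisory bids for the next day, are truthful. Truthful bidding is the case $u=0$.

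**Proposition 2 (Shift bids).** *Let $2\varepsilon+\sigma\le1/2$, and let ESR 2 use only shift bids. It charges $2\varepsilon$ in position 1, discharges $\varepsilon-u$, $\varepsilon$, and $u$ in positions 2, 3, and 5, and is otherwise idle. It is never marginal, its R-TLMP equals R-LMP, and its LOC is zero. With $\Lambda_n=10-\lambda_{n1}$, its profit on day $n$ is*

$$\varepsilon(0.4+2\Lambda_n)-10u_n. \tag{1}$$

Put $\Delta=20+6\varepsilon$ and $z_n=(x_n-20+6\varepsilon)/\Delta$. Under shift bids, the two propositions give

$$z_{n+1}=\Phi(z_n)+u_n/\Delta+\alpha e_n,\qquad \Phi(z)=\max\{2(1-z),\,z-1\}, \tag{2}$$

where $\alpha=4\sigma/\Delta$ and $e_n=(\nu_{n2}+\nu_{n3}-2\nu_{n1})/4$.

The slope $-2$ has a physical cause. When ESR 1 fills up, one more unit of headroom lets G1 start its ramp one unit higher. ESR 1 then discharges one unit less in each of two intervals, and so starts the next day with two units less headroom.

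## IV. Price impact and truthful-bidding incentives

### A. Long-run price impact

**Theorem 1 (Price impact of a small ESR).** *There are constants $c,C,\varepsilon_0>0$, depending only on $k$, such that in the reference market, for all $0<\varepsilon\le\varepsilon_0$ and $0\le\sigma\le\varepsilon_0$,*

$$c\min\{1,\varepsilon/\sigma\}\le I(\varepsilon,\sigma)\le C\min\{1,\varepsilon/\sigma\}.$$

*Here $\varepsilon/0=\infty$. The lower bound is achieved with shift bids.*

For $\varepsilon\le\sigma$, the impact per unit of size is thus of order $1/\sigma$. In this market, more predictable demand gives a small ESR more influence.

### B. Conditions for truthful-bidding incentives

Let $\Pi^*$ be the long-run expected daily profit of ESR 2 under truthful bidding. By Proposition 2, it is the same under R-LMP, R-LMP with LOC uplifts, and R-TLMP.

**Theorem 2 (Gain from strategic bidding).** *The constants in Theorem 1 can be chosen so that, under its assumptions:*

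1. *Under R-LMP without uplifts, no strategy has long-run expected daily profit above $(1+C\min\{1,\varepsilon/\sigma\})\Pi^*$.*
2. *If $\varepsilon\ge500\sigma$, a strategy of shift bids earns at least $1.5\,\Pi^*$ under each of the three settlements.*

Part 2 does not contradict Theorem 3 of [1], which holds prices fixed. It shows that this hypothesis cannot be inferred from small size, even for an ESR that is never marginal.

### C. Nearby markets

We now vary the costs and limits of G1, G2, and ESR 1, the profile $\bar d$, and the common efficiencies $\xi^{\rm C},\xi^{\rm D}\le1$. With $\xi=\xi^{\rm C}\xi^{\rm D}$, the charging limit of ESR 2 is taken to be $2\varepsilon/\xi$.

**Theorem 3 (Robustness).** *There is a neighborhood of the reference data, independent of $\varepsilon$ and $\sigma$, on which Theorem 2 and the upper bound of Theorem 1 hold with uniform constants. The lower bound of Theorem 1 holds on it whenever $\xi=1$ or $\varepsilon\ge500\sigma$.*

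## V. Case Study

Consider the reference market in the limit $\sigma=0$, $\varepsilon\to0$. The headroom follows $x\mapsto\max\{100-2x,\,x-20\}$. The cycle $20\to60\to40\to20$ has charging prices $6,10,10$.

This cycle is unstable. Starting from $20.01$, the headroom on every third day is $20.04$, $20.16$, $20.64$, $22.56$, $30.24$. A difference of 10 kWh thus changes the charging price from 6 to 10 after fifteen days.

The strategy in Theorem 2 steers the market to this cycle and holds it there. The limiting averages, computed in the appendix, are:

| | Price in position 1 | Price in position 4 | Daily profit of ESR 2 divided by $\varepsilon$ |
|---|---|---|---|
| Truthful | $28/3$ | $92/3$ | $26/15$ |
| Strategic | $26/3$ | $94/3$ | at least $8/3$ |

The average daily consumer payment rises by $\frac23(225-100)\approx83$, an amount that does not vanish with $\varepsilon$.

## VI. Conclusions

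Rolling-window dispatch can give a small ESR a large long-run price impact even though each clearing responds to it only slightly. In the market studied here, price taking is a good approximation when the ESR is much smaller than the forecast error, and it fails when the ESR is much larger.

The result concerns a constructed family of markets and an ESR that knows the other unit's SOC. It does not say how often actual systems behave this way. Windows longer than the demand period, and the lower bound for lossy storage with $\varepsilon<500\sigma$, remain open.

## Appendix

### A. Proof of Proposition 1

We use induction over windows. In an optimal solution, fix the schedule of ESR 2. The other resources then optimally serve a net demand within $1/2$ of $\bar d$.

Since $W\le T$, each position occurs at most once in the window. If position 1 occurs, call that interval $t_1$, and let $j$ count the window's intervals from $t_1$ onward.

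*Candidate dispatch.* Follow the table, using realized net demands for the past and planned ones for the window. There are two exceptions. If $j\le2$, set $q=0$ on the day of $t_1$. If $j=1$, also move 5 units from G1 to G2 at $t_1$. Neither exception affects the binding interval, because $W\ge4$.

For $x\in[16,72]$ we have $s\le15$. The next headroom is

$$x-3q+a_2+a_3-2a_1-150\in[18,70].$$

Discharges in positions 2 and 3 lie in $[9,51]$, and the planned headroom stays in $[0,123]$. G1 rises by exactly 30 into positions 2 and 3. It rises by at most 30 into position 4, with equality if $s>0$. Its other changes are at most 26 in magnitude. The candidate is therefore feasible.

*Supporting prices.* Use the table's prices in positions $\tau\ge2$. Choose $\lambda_{t_1}$ so that $\sum_{t\ge t_1}(\lambda_t-30)=0$ over the window. This gives $30$, $20$, $10$, and $10-0.4s$ for $j=1$, $2$, $3$, and $j\ge4$. We check that each resource maximizes its profit.

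G2 has the unique best response $2.5(\lambda_t-28)^+$, which is its candidate output.

For G1, let $\mu_t=\sum_{t'\ge t}(\lambda_{t'}-30)$. Its profit is a constant plus $\sum_t\mu_t(g_t-g_{t-1})$. Here $\mu_t$ is positive in positions 2 and 3, equals $0.4s$ in position 4, and vanishes elsewhere. Its best responses are the feasible schedules that rise by 30 wherever $\mu_t>0$.

For ESR 1, put $h=12-\lambda_{t_1}\in[2,8]$ if $j\ge3$ and the candidate headroom before $t_1$ is at most 40. Otherwise put $h=0$. Let $h_t=h$ for $t\le t_1$ and $h_t=0$ afterward. Up to a constant, its profit is

$$\sum_t\big[(\lambda_t-40+h_t)g^{\rm D}_t+(12-\lambda_t-h_t)g^{\rm C}_t\big]+hE_{t_1}, \tag{3}$$

where the terms in $h$ are absent if there is no $t_1$.

If $h>0$, positions 2 and 3 come after $t_1$. If position 4 also precedes $t_1$, then $j=3$ and $h=2$. The price in position 4 is at most 36. Hence the discharge coefficient is zero in positions 2 and 3 and negative elsewhere.

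The charge coefficient is negative except at $t_1$ with $j\ge3$. There it is zero if $h>0$ and positive if $h=0$. So the candidate maximizes every term of (3), and any maximizer agrees with it except possibly in the discharges at positions 2 and 3.

The candidate is thus optimal, and every optimal dispatch consists of best responses to these prices. Power balance fixes G1 outside positions 2 and 3. The binding ramps fix it in those positions, and balance then fixes the discharges. This proves uniqueness.

*Binding prices.* In positions $\tau\ge2$, G2 is strictly within its limits, so every optimal multiplier equals its marginal cost. When position 1 is binding, the outputs of G1 in positions 1–4 can be shifted together in either direction. Those four prices must therefore sum to 120, which gives $\lambda_1=10-0.4\hat s$. ∎

### B. Proof of Proposition 2

At the supporting prices above, ESR 2 has a unique best response in each interval when its SOC limits are ignored. It is the stated schedule, with no charging at $t_1$ if $j\le2$, and it does not depend on $s$. None of its bid prices equals the price of the corresponding interval.

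This schedule keeps its SOC in $[3\varepsilon,6\varepsilon]$. Together with the candidate for the resulting net demand, it is therefore the unique optimum of the window. Its SOC limits are slack throughout, so stationarity in the SOC variables gives $\phi_{2t}=0$.

The realized schedule maximizes bid-in profit in every interval separately, so its LOC is zero. Adding the true margins gives (1). ∎

### C. A mixing estimate uniform in the noise

From here on, $c,C>0$ denote constants that depend only on $k$ and may change between occurrences. The term $o(1)$ tends to zero with $\varepsilon$ and $\sigma$. Let $X=[-0.1,2.3]$, and let $V(p)$ be the total variation of $p$ on $\mathbb R$.

A *dyadic interval* is an interval $Q=[i2^{-\ell},(i+1)2^{-\ell}]\subset[0,2]$ with $\ell\ge0$. The map $\Phi$ translates a dyadic interval in $[1,2]$ into $[0,1]$. It maps one properly contained in $[0,1]$ onto a dyadic interval twice as long. Hence the images $Q_i=\Phi^i(Q)$ first equal $[0,1]$ at a time $n(Q)\le2\ell+1$. Up to then each length occurs at most twice, so

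$$\sum_{i\le n(Q)}|Q_i|\le4,\qquad \sum_{i\le n(Q)}|Q_i|^{-1}\le4/|Q|. \tag{4}$$

For use in Theorem 3, let $\Phi_\beta(z)=\max\{\beta(1-z),z-1\}$. It acts on densities by

$$L_\beta p(y)=\mathbf 1_{y>0}\big[\beta^{-1}p(1-y/\beta)+p(1+y)\big].$$

**Lemma 1.** *There are $\alpha_0>0$, $\theta\in(0,1)$, and $C$ with the following property. Let $\beta\in[2,2+\alpha_0]$, let $\omega$ be a probability law on $[-\alpha_0,\alpha_0]$, and put $Lp=\omega*L_\beta p$. Then*

$$V(L^np)\le C\theta^nV(p)$$

*for all $p$ supported in $X$ with $\int p=0$. The operator $L$ has an invariant probability density $\pi$ on $X$ with $V(\pi)\le C$. As $\beta\to2$ and the support of $\omega$ shrinks to $0$, $\pi$ tends in $L^1$ to*

$$\pi_0=\tfrac23\mathbf 1_{[0,1]}+\tfrac13\mathbf 1_{[1,2]}.$$

*Proof.* Take $\alpha_0\le0.01$, so that $L$ preserves support in $X$. Let $w$ interpolate linearly between $w(0)=1$, $w(1)=1.6$, and $w(2)=1.8$, and be constant on each side of $[0,2]$. Put $V_w(p)=\int w\,|dp|$. For smooth $p$ with compact support in $(-\infty,2.5)$,

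$$V_w(L_\beta p)\le\tfrac32|p(1)|+\tfrac12\int_{z<1}w(\beta(1-z))|p'|+\int_{z>1}w(z-1)|p'|,$$

$$\tfrac32|p(1)|\le\int_{0.99}^1|p'|+\tfrac12\int_1^{1.01}|p'|+100\|p\|_1.$$

The resulting coefficient of $|p'(z)|$ is at most $0.95\,w(z)$:

- For $z<0.99$ it is at most $0.9$.
- On $[0.99,1.01]$ it is at most $1.51$, while $w\ge1.594$.
- On $(1.01,2.5)$ it is $w(z-1)\le0.95\,w(z)$.

Mollification extends the bound to all $p$ of bounded variation supported in $X$. Convolution with $\omega$ multiplies $V_w$ by at most $1.006$. Thus $V_w(Lp)\le0.96V_w(p)+101\|p\|_1$. Since $L$ does not increase the $L^1$ norm,

$$V(L^np)\le C\big(0.96^nV(p)+\|p\|_1\big)\le CV(p). \tag{5}$$

Moving the argument of $p$ by at most $r$ changes it by at most $2rV(p)$ in $L^1$. Hence $\|(L-L_2)p\|_1\le C\alpha_0V(p)$, and telescoping gives

$$\|(L^n-L_2^n)p\|_1\le Cn\alpha_0V(p). \tag{6}$$

Now let $\int p=0$. The function $L_2^2p$ is supported in $[0,2]$. Replacing it by its averages over dyadic intervals of length $2^{-\ell}$ costs at most $C2^{-\ell}V(p)$ in $L^1$. After $2\ell+1$ more steps, the averaged function is a multiple of $\mathbf 1_{[0,1]}-\mathbf 1_{[1,2]}$, on which $L_2$ acts as $-1/2$. Therefore $\|L_2^np\|_1\le\chi_nV(p)$ for a fixed sequence $\chi_n\to0$.

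By (5) and (6),

$$V(L^{2n}p)\le C(0.96^n+\chi_n+n\alpha_0)V(p).$$

Choose $n$, and then $\alpha_0$, to make this factor at most $1/2$. This proves geometric decay.

The sequence $L^n\pi_0$ is then Cauchy in variation, and its limit $\pi$ is invariant with $V(\pi)\le C$. Since $L_2\pi_0=\pi_0$, (6) gives $\|\pi-\pi_0\|_1\le C(\theta^n+n\alpha')$ for all $n$, where $\alpha'$ bounds both $\beta-2$ and the noise. The last claim follows. ∎

*Application to the market.* Let $\kappa$ be the density of $e_n$. It is supported in $[-1,1]$ and is positive at $0$. Its square root is Lipschitz. Indeed, $\kappa=k_1*\mu$ with $k_1(v)=4k(4v)$ and a probability law $\mu$, so $\sqrt{\kappa(v)}=\|\sqrt{k_1(v-\cdot)}\|_{L^2(\mu)}$.

Under shift bids, the expectation of $\Lambda_n$ given the history before day $n$ is $H(z_n)$, where

$$H(z)=0.4\,\mathbb E(10+4\varepsilon-\sigma\nu-\Delta z)^+.$$

This function is $C$-Lipschitz and equals $(4-8z)^++o(1)$ uniformly on $X$. Apply Lemma 1 with $\omega$ the law of $\alpha e_n$. Under truthful bidding,

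$$\mathbb E\Lambda_n\to\rho:=\int H\pi=\tfrac23+o(1). \tag{7}$$

At the fixed point $2/3$ of $\Phi$ and on its cycle $0\to2\to1\to0$,

$$H(2/3)=o(1),\qquad \tfrac13\big(H(0)+H(1)+H(2)\big)=\tfrac43+o(1). \tag{8}$$

### D. Proof of Theorem 1: upper bound

Prices are bounded, so we may assume that $\varepsilon/\sigma$ is below a small constant. We compare every strategy with one reference Markov chain.

*Step 1: relative entropy.* By Proposition 1, any strategy gives $z_{n+1}=\Phi(z_n)+\alpha e_n+O(\varepsilon)$, where the last term may depend on $e_n$. Define $y_1=z_1$ and $y_{n+1}=\Phi(z_n)+\alpha e_n$. Then $|y_n-z_n|\le C\varepsilon$, both sequences stay in $X$, and

$$y_{n+1}=\Phi(y_n)+\alpha(v_n+e_n),\qquad |v_n|\le\eta:=C\varepsilon/\sigma\le1.$$

Here $v_n=(\Phi(z_n)-\Phi(y_n))/\alpha$ is determined before day $n$. Also $\mathbb E\Lambda_n=\mathbb EH(y_n)+O(\varepsilon)$.

The reference chain has the same initial law and evolves by $y_{n+1}=\Phi(y_n)+\alpha\tilde e_n$. The $\tilde e_n$ are i.i.d. with density

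$$\tilde\kappa=\frac{\kappa+\eta^2\mathbf 1_{[-2,2]}}{1+4\eta^2}.$$

For $|v|\le\eta$, the Lipschitz property of $\sqrt\kappa$ gives $|\kappa(\cdot-v)-\tilde\kappa|\le C\eta(\sqrt\kappa+\eta)$ on $[-2,2]$. Hence the relative entropy satisfies

$$D\big(\kappa(\cdot-v)\,\|\,\tilde\kappa\big)\le\int_{-2}^2\frac{(\kappa(\cdot-v)-\tilde\kappa)^2}{\tilde\kappa}\le C\eta^2.$$

Let $P$ and $R$ be the laws of $(y_1,\dots,y_N)$ under the strategy and the reference chain. Each conditional law under $P$ is a mixture of these shifts. The chain rule and convexity of relative entropy give $D(P\|R)\le CN\eta^2$.

*Step 2: exponential moments.* Let $\tilde L$ and $\tilde\pi$ be the operator and invariant density of the reference chain. Put $\bar H=H-\int H\tilde\pi$. On functions of integral zero, define

$$\|r\|=\sup_{n\ge0}\theta^{-n}V(\tilde L^nr).$$

By Lemma 1, this norm is equivalent to $V$, and $\|\tilde Lr\|\le\theta\|r\|$.

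Let $p_1$ be the initial density and $p_{n+1}=\tilde L(e^{\zeta\bar H}p_n)$, with $|\zeta|\le1$. Write $p_n=m_n\tilde\pi+r_n$, where $m_n=\int p_n$. We have $V((e^{\zeta\bar H}-1)p)\le C|\zeta|V(p)$ and $\int(e^{\zeta\bar H}-1)\tilde\pi=O(\zeta^2)$. So, for a constant $C_1$,

$$
\begin{aligned}
m_{n+1}&\le(1+C_1\zeta^2)m_n+C_1|\zeta|\,\|r_n\|,\\
\|r_{n+1}\|&\le(\theta+C_1|\zeta|)\|r_n\|+C_1|\zeta|\,m_n.
\end{aligned}
$$

If $C_1|\zeta|\le(1-\theta)/2$, the quantity $m_n+\frac{2C_1|\zeta|}{1-\theta}\|r_n\|$ grows by a factor of at most $1+C\zeta^2$ per step. Therefore

$$\mathbb E_R\exp\Big(\zeta\sum_{n\le N}\bar H(y_n)\Big)=m_{N+1}\le Ce^{CN\zeta^2}.$$

*Step 3: comparison.* For bounded $S$, the entropy inequality [17] states that $\mathbb E_PS\le D(P\|R)+\log\mathbb E_Re^S$. Taking $S=\pm\eta\sum_{n\le N}\bar H(y_n)$ yields

$$\limsup_N\Big|\frac1N\sum_{n\le N}\mathbb E_P\bar H(y_n)\Big|\le C\eta.$$

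This holds for every strategy, including truthful bidding, with the same reference chain. The average prices in position 1 thus differ by at most $C\eta+C\varepsilon\le C\varepsilon/\sigma$.

For position 4, replace $\nu$ by $\nu_{n1}-\nu_{n4}$ in the definition of $H$ and repeat the argument. All other prices are constant. ∎

### E. Proof of Theorem 1: lower bound

Assume $\sigma>0$. The case $\sigma=0$ is covered in Appendix F. Choose $\gamma\in(0,1/2]$ with $\kappa\ge c$ on $[-2\gamma,2\gamma]$, and put

$$\delta=\min\{\varepsilon/\Delta,\ \gamma\alpha\}.$$

*Step 1: the strategy.* Let $L$ be the operator of the truthful chain. For a probability density $p$ on $X$ of bounded variation, define

$$B(p)=\sum_{n\ge0}\Big(\int H\,L^np-\rho\Big).$$

Lemma 1 gives $|B(p)|\le C(1+V(p))$. For $y\in[0,2.25]$, let $b(y)$ be the value of $B$ at the density of $Z=y+\alpha e_n$. For fixed $\sigma$, the function $b$ is bounded, and

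$$b(y)=\mathbb E\big[H(Z)-\rho+b(\Phi(Z))\big].$$

Put $G(y)=(b(y+\delta)-b(y))^+$. ESR 2 chooses $u_n=\Delta\delta$ when $G(\Phi(z_n))>0$, and $u_n=0$ otherwise. Then

$$\mathbb E\big[H(z_{n+1})-\rho+b(\Phi(z_{n+1}))\mid z_n\big]=b(\Phi(z_n))+G(\Phi(z_n)).$$

Summing over $n$ gives

$$\liminf_N\frac1N\sum_{n\le N}\mathbb E\Lambda_n-\rho=\liminf_N\frac1N\sum_{n\le N}\mathbb EG(\Phi(z_n)). \tag{9}$$

*Step 2: evaluating $B$ on dyadic intervals.* Let $Q$ be dyadic with $|Q|\ge32\alpha$. Let $p$ be a probability density supported in the middle half of $Q$, with $V(p)\le8/|Q|$. We claim that, for every $z\in Q$,

$$\Big|B(p)-\sum_{i<n(Q)}\big(H(\Phi^i(z))-\rho\big)\Big|\le C. \tag{10}$$

Measure each noise increment relative to the length of the current interval $Q_i$. By (4), the relative increments add up to at most $4\alpha/|Q|\le1/8$. So $L^ip$ is supported in $Q_i$ for $i\le n(Q)$. Since $H$ is Lipschitz, (4) bounds the total error in the first $n(Q)$ terms by $C$.

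Each of these steps is affine on the support, and convolution does not increase variation. Thus $V(L^{n(Q)}p)\le|Q|V(p)\le8$. The remaining terms sum to $B(L^{n(Q)}p)=O(1)$, which proves (10).

*Step 3: a lower bound on the integral of $G$.* We claim that there is a constant $K$ such that

$$\int_QG\ge\delta\quad\text{for every dyadic }Q\text{ with }|Q|\ge K\alpha. \tag{11}$$

Let $z^+$ be the right endpoint of $Q$, which $\Phi^{n(Q)}$ maps to $0$ or $1$. Let $z^-\in Q$ be the point mapped to $2/3$. For $\ell\ge2$, let $Q^\pm\subset Q$ be the dyadic intervals of length $2^{-\ell}|Q|$ containing $z^\pm$. Then $Q^-$ lies to the left of $Q^+$. Set $K=2^{\ell+5}$, so that $|Q^\pm|\ge32\alpha$.

Compare the sums in (10) for $(Q^+,z^+)$ and $(Q^-,z^-)$. Their first $n(Q)$ terms differ in total by at most $C$, by (4). By (7) and (8), the remaining $\ell$ terms for $z^-$ sum to at most $-\ell/2$. The remaining terms for $z^+$ sum to at least $-C$. So the first sum exceeds the second by at least $\ell/2-C$.

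Let $p^\pm$ be uniform on the middle quarter of $Q^\pm$. Let $\hat p^\pm$ be its convolution with the uniform law on $[0,\delta]$ and with the law of $\alpha e_n$. These densities satisfy the hypotheses of Step 2. We can therefore fix $\ell$, independently of $Q$, $\varepsilon$, and $\sigma$, so that $B(\hat p^+)-B(\hat p^-)\ge1$.

The function $\psi(y)=\int_{-\infty}^y(p^--p^+)$ takes values in $[0,1]$ and is supported in $Q$. Hence

$$\int_QG\ge\int\psi(y)\big(b(y+\delta)-b(y)\big)dy=\delta\big(B(\hat p^+)-B(\hat p^-)\big)\ge\delta.$$

This proves (11). We take $\varepsilon_0$ small enough that $K\alpha\le1$.

*Step 4: the controlled state spreads over such an interval.* Since $\delta\le\gamma\alpha$, the controlled transition density from $z$ is at least $c/\alpha$ within distance $\gamma\alpha$ of $\Phi(z)$. Condition on $z_n$. Let $J_0$ be the interval of radius $\gamma\alpha$ around $\Phi(z_n)$, and let $J_i=\Phi^i(J_0)$.

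One application of $\Phi$ retains at least half the length of an interval. Hence $J_2\subset[0,2]$ contains a dyadic interval of length at least $c\alpha$. Its images double in length at least every second step until they cover $[0,1]$, and they cover $[0,1]$ thereafter. So $|J_i|\ge c\alpha$ for all $i$. For some constant $M$, the interval $J_{M+1}$ contains a dyadic $Q$ with $|Q|\ge K\alpha$.

By induction, $z_{n+1+i}$ has conditional density at least $c_i/\alpha$ on $J_i$, with $c_i>0$ depending only on $i$ and $k$. Indeed, $\Phi$ is 2-Lipschitz, so for each $y\in J_{i+1}$ the set $\{z\in J_i:|\Phi(z)-y|\le\gamma\alpha\}$ has length at least $c\alpha$.

It follows that $\Phi(z_{n+1+M})$ has conditional density at least $c/\alpha$ on $Q$. By (11), $\mathbb EG(\Phi(z_{n+1+M}))\ge c\delta/\alpha$ for every $n$. Since $\delta/\alpha=\min\{\varepsilon/(4\sigma),\gamma\}$, (9) proves the lower bound. ∎

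### F. Proof of Theorem 2

*Part 1.* Maximizing true profit interval by interval at the prices of Proposition 1 gives $\varepsilon(0.4+2\Lambda_n)$. No strategy earns more on day $n$, and truthful bidding attains this value along its own price path. The long-run gain is therefore at most $2\varepsilon I(\varepsilon,\sigma)$. By (1) and (7),

$$\Pi^*=\varepsilon\big(26/15+o(1)\big),$$

and the claim follows from Appendix D.

*Part 2.* We give the argument for $\Phi_\beta$ with $\beta\in[2,2.01]$. The reference market has $\beta=2$.

First, some iterate of any nondegenerate interval $J\subset X$ covers $[0,1]$. After one step it lies in $[0,3]$, and there are three cases:

- A step on the right branch preserves length, and at most two such steps occur in a row.
- A step on the left branch multiplies length by $\beta$.
- If the current interval $J$ contains $1$ in its interior, its image is $[0,l]$ with $l\ge2|J|/3$. Either $l\ge1$, or the next image has length at least $4|J|/3$.

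Thus $[0,1]$ is covered within $O(1+|\log|J||)$ steps.

The map $\Phi_\beta$ has the cycle $z_\beta\to z_\beta+2\to z_\beta+1\to z_\beta$, where $z_\beta=(\beta-2)/(\beta+1)$. By the covering property, points that eventually land on this cycle are dense in $X$.

Now put $\delta=\varepsilon/(25\Delta)$. The assumption $\varepsilon\ge500\sigma$ gives $\alpha\le\delta/5$. The change of variable $y=\delta/2+(1-\delta/2)y'$ conjugates $\Phi_\beta+\delta/2$ to $\Phi_\beta$. ESR 2 can therefore choose an orbit $(y_n)$ of $\Phi_\beta+\delta/2$ that starts within $\delta/5$ of $z_1$ and lands on the corresponding cycle. It then uses

$$u_n/\Delta=\delta/2+\Phi_\beta(y_n)-\Phi_\beta(z_n).$$

If $|z_n-y_n|\le\delta/5$, this value lies in $[0,\delta]$, and (2) gives $z_{n+1}-y_{n+1}=\alpha e_n$. The bound $|z_n-y_n|\le\delta/5$ thus holds for all $n$.

By (8), the long-run mean of $\Lambda_n$ is $4/3+o(1)$. Together with (7), this gives $I\ge2/3-o(1)$, including when $\sigma=0$.

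Since $u_n\le\varepsilon/25$, (1) gives a long-run daily profit of at least $\varepsilon(8/3-o(1))$. Its ratio to $\Pi^*$ is at least $20/13-o(1)$, which exceeds $1.5$ for small $\varepsilon_0$. By Proposition 2, the three settlements coincide along this strategy. ∎

### G. Proof of Theorem 3

Let $c_1$ and $r$ be the marginal cost and up-ramp limit of G1, and let $S$ be the supply function of G2. Let $\theta^{\rm D},\theta^{\rm C}$ be the bids of ESR 1, and $\bar g$ its charging limit.

Repeat Appendix A with $q=\min\{\bar g,x/\xi^{\rm C}\}$. G2 produces $S(\lambda_t)$, and the supporting prices are:

- $\theta^{\rm D}$ in positions 2 and 3, and $c_1$ in positions $\tau\ge5$;
- in position 4, the marginal cost of G2 at output $\max\{S(c_1),\,a_4-a_1-q-3r\}$;
- at $t_1$, the value that makes $\sum_{t\ge t_1}(\lambda_t-c_1)=0$.

When ESR 1 fills up, take $h=(\theta^{\rm C}-\lambda_{t_1})/\xi^{\rm C}$. The coefficients in (3) become $\lambda_t-\theta^{\rm D}+h_t/\xi^{\rm D}$ and $\theta^{\rm C}-\lambda_t-\xi^{\rm C}h_t$.

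Each relation used in Appendices A and B now either holds by these definitions or has a uniform strict margin at the reference data. This includes the invariance of the headroom range $[16,72]$. The arguments therefore apply throughout a neighborhood of those data.

Under shift bids,

$$x_{n+1}=x_n-\xi^{\rm C}q+(A-2q+u_n+4\sigma e_n)/\xi^{\rm D},$$

where

$$A=\bar d_2+\bar d_3-2\bar d_1-3r-2S(\theta^{\rm D})-(2+4/\xi)\varepsilon.$$

Put $m=(A-2\bar g)/\xi^{\rm D}$ and $z=(x-m)/(\xi^{\rm C}\bar g-m)$. This gives (2) with $\Phi$ replaced by $\Phi_\beta$, where $\beta=2/\xi$ and $\Delta=\xi^{\rm D}(\xi^{\rm C}\bar g-m)$.

The function $H$ remains $C$-Lipschitz. It and the coefficients of (1) depend continuously on the data. By Lemma 1, (7) and (8) hold with errors that vanish as the data approach the reference data and $\varepsilon,\sigma\to0$. The cycle through $z_\beta$ likewise tends to $\{0,1,2\}$.

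The estimates in Appendix D use only the Lipschitz bounds and Lemma 1, and Appendix F allows $\beta$ near 2. They give the upper bound, Theorem 2, and the lower bound for $\varepsilon\ge500\sigma$. If $\xi=1$, then $\beta=2$ exactly, and Appendix E applies as well. ∎
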